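# Overfitting with Universal Activation Functions and the Optimality of the Exponential

Claude

*Autonomous unpublished manuscript*

**Abstract:** A tanh network with redundant hidden units overfits so strongly that its likelihood ratio diverges. This paper asks whether another activation function can avoid the divergence, and which one overfits least. For Gaussian regression on the $d$-dimensional cube with unrestricted weights, we prove that the likelihood ratio is $O_p(1)$ for every width if and only if the activation is a polynomial. For continuous activations, divergence is therefore equivalent to universal approximation. Every non-polynomial activation gives at least $dm\log\log n$, to first order, once the number $m$ of redundant units is large enough. The activation $e^t$ attains this bound, including the constant. A non-polynomial activation of growth $o(|t|^k)$ gives at least $d\lfloor m/(k+1)\rfloor\log n$, and the threshold of $k+1$ units is sharp.

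**Keywords:** Neural network, Likelihood ratio, Unidentifiability, Activation function, Exponential sum

## 1 Introduction

A network that has more hidden units than the true function requires can spend the remaining ones on the noise. For example, two units with the activation $s=\tanh$ realize

$$b\,\{s(a(x-t)+1)-s(a(x-t)-1)\},\tag{1}$$

which for large $a$ changes the output only near $t$. Fukumizu ([7], [8]) analyzed this effect in the framework of locally conic models ([5]), extending an argument of Hartigan ([11]). He proved that the likelihood ratio of a tanh network diverges with one redundant unit. With two, it exceeds $\delta\log n$ for some $\delta>0$ with probability bounded away from zero. The order $\log n$ had been found for a zero target by Hagiwara et al. ([10]).

The known remedies act on the weights. A regularization term is proposed in [7], the role of the weight size is studied in [9], and the likelihood ratio of sigmoidal networks is tight on suitable compact parameter sets ([14], [15]). The construction in eq.(1), however, also depends on the shape of $\tanh$. With $s(t)=e^t$ it yields only another exponential. Since every continuous non-polynomial activation is a universal approximator (Leshno et al. [13]), there is much freedom in choosing $s$. *Can a universal activation keep the likelihood ratio bounded? If not, which one makes it smallest?*

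This paper answers both questions for inputs on a cube. No universal activation keeps the likelihood ratio bounded for all widths, and none does better than the exponential, for which each redundant unit contributes $d\log\log n$. Activations of polynomial growth, which include the usual ones, always reach the order $\log n$. The lower bounds assume no smoothness, monotonicity or limits at infinity. They are proved directly on the sample, because the tangent cone criterion of [7] can miss the divergence, as an example in Section 6 shows.

## 2 Three-Layer Networks and the Likelihood Ratio

An *activation* is a locally bounded Borel function $s:\mathbb R\to\mathbb R$. Let $\mathcal N_H$ be the set of functions

$$\varphi(x;\theta)=\sum_{j=1}^H b_j\,s(a_j^Tx+c_j)+b_0,\qquad x\in\mathbb R^d,\tag{2}$$

with no restriction on the parameters. The data are i.i.d. pairs with $Y_i=\varphi_0(X_i)+\varepsilon_i$ $(1\le i\le n)$. The noise is independent of the input and Gaussian with mean zero and known variance, which we scale to one. The input takes values in a compact convex set $\Omega$ with nonempty interior, and its density satisfies $0<q_-\le q\le q_+<\infty$ on $\Omega$. The *cube* means $\Omega=[0,1]^d$.

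Let $K$ be the smallest number such that $\varphi_0\in\mathcal N_K$. The model $\mathcal N_H$ has $m=H-K\ge0$ redundant units. All limits are taken as $n\to\infty$ with $H$ fixed. Positive constants $c,C$ may change from line to line, and depend on neither $n$ nor $\theta$.

Write $f(X)=(f(X_1),\dots,f(X_n))$, and put $G(v)=\langle\varepsilon,v\rangle-\frac12\|v\|^2$ for $v\in\mathbb R^n$. The maximized log likelihood ratio is

$$\Lambda_n=\sup_\theta L_n(\theta)=\sup_{\varphi\in\mathcal N_H}G\big((\varphi-\varphi_0)(X)\big)\ \ge 0.\tag{3}$$

Let $V_r$ be the closure in $\mathbb R^n$ of $\{f(X)\mid f\in\mathcal N_r\}$. It is stable under multiplication by real numbers, and $V_r+V_{r'}\subset V_{r+r'}$. Since $\varphi_0+\mathcal N_m\subset\mathcal N_H$,

$$\Lambda_n\ge\sup_{v\in V_m}G(v).\tag{4}$$

The upper bounds use three known facts.

1. A family of sets defined by one first-order formula in the real field with exponentiation has finite VC dimension ([19], [12]). This covers the subgraphs and the sets $\{|f|\ge t\}$ for networks of fixed width with activation $e^t$ or $|t|^p$.

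2. Consider a class of sets of finite VC dimension and $N$ i.i.d. points. The probability that some relative frequency differs from its expectation by more than $\eta$ is at most $Ce^{-cN}$, where $c,C$ depend only on $\eta$ and the VC dimension ([18]).

3. Let $\mathcal T$ be a nonempty set of unit vectors of the form $f(X)$, with $f$ in a VC-subgraph class. Suppose that $|v_i|\le F_i$ for all $v\in\mathcal T$ and all $i$. Then, conditionally on the inputs, $Z=\sup_{v\in\mathcal T}|\langle\varepsilon,v\rangle|$ satisfies
$$\mathrm{Prob}\Big(Z>C\sqrt{1+\log\|F\|}+t\Big)\le e^{-t^2/2}\qquad(t>0),\tag{5}$$
where $C$ depends only on the VC dimension. Indeed, the covering number of $\mathcal T$ at radius $\eta\le1$ is at most $(C\|F\|/\eta)^C$ ([17], Theorem 2.6.7). Dudley's entropy integral and Gaussian concentration then give eq.(5).

Taking $F_i=1$ in eq.(5) recovers the bound $\Lambda_n=O_p(\log n)$ of [7] whenever $\mathcal N_{H+K}$ is a VC-subgraph class.

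## 3 Limits of Rescaled Hidden Units

We call a function $f(u)=\sum_{j=1}^r b_js(a_ju+c_j)$ of one variable an *$r$-unit profile*. Its composition with any affine function of $x$ belongs to $\mathcal N_r$.

Oscillating activations can have infinite VC dimension ([16]). The first lemma shows that any persistent oscillation in a bounded sequence of profiles causes overfitting of order $n$.

**Lemma 1.** *Let $f_1,f_2,\dots$ be $r$-unit profiles that are uniformly bounded on a compact interval $I$, and let $m\ge r$. Then either a subsequence converges almost everywhere on $I$, or $\mathrm{Prob}(\Lambda_n\ge cn)\to1$ for some $c>0$.*

*Proof.* By the fundamental theorem on Young measures ([1]), we can pass to a subsequence and find a measurable family of probability measures $\mu_u$ $(u\in I)$, supported in a common bounded interval, such that

$$\psi(f_j(u))\longrightarrow\int\psi\,d\mu_u\quad\text{weakly}^*\text{ in }L^\infty(I)$$

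for every continuous $\psi$. If almost every $\mu_u$ is a point mass, the choices $\psi(t)=t$ and $\psi(t)=t^2$ show that $f_j$ converges in $L^2(I)$. This gives the first alternative.

Otherwise, the minimum $\alpha(u)$ and the maximum $\beta(u)$ of the support of $\mu_u$ differ on a set of positive measure. Choose an affine function $h$ with $h(\Omega)=I$, and put $U_i=h(X_i)$. These variables have a density that is positive in the interior of $I$. We claim that, almost surely,

$$\prod_{i=1}^n\operatorname{supp}\mu_{U_i}\subset V_r.\tag{6}$$

Let $B=\prod_iB_i$ be an open box with rational endpoints. Let $A_B$ be the set of $u\in I^n$ such that $(f_j(u_1),\dots,f_j(u_n))\notin B$ for every $j$. Take continuous functions $\psi_i\ge0$ that are positive exactly on $B_i$. Testing against product functions shows that $\prod_i\psi_i(f_j(u_i))$ converges weakly$^*$ in $L^\infty(I^n)$ to $\prod_i\int\psi_i\,d\mu_{u_i}$.

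Every term of this sequence vanishes on $A_B$, so the limit vanishes almost everywhere on $A_B$. Thus, for almost every $u$, each rational box that meets $\prod_i\operatorname{supp}\mu_{u_i}$ contains some vector $(f_j(u_1),\dots,f_j(u_n))$. This proves eq.(6).

Put $v_i=\beta(U_i)$ if $\varepsilon_i>0$, and $v_i=\alpha(U_i)$ otherwise. Then $v\in V_r$ and $\|v\|^2\le Cn$. By the law of large numbers,

$$\frac1n\langle\varepsilon,v\rangle\longrightarrow\frac1{\sqrt{2\pi}}\,E[\beta(U_1)-\alpha(U_1)]>0.$$

Since $\sup_tG(tv)=\langle\varepsilon,v\rangle^2/(2\|v\|^2)$, eq.(4) gives the second alternative. $\square$

The next lemma places a thin ridge through $d$ sample points, a device used by Baum ([2]) for threshold units.

**Lemma 2.** *Suppose that $r$-unit profiles $f_j$ satisfy $f_j(0)=1$ and $f_j\to0$ almost everywhere on $[-1,1]$. Then $\Lambda_n\ge(d\lfloor m/r\rfloor-o_p(1))\log n$.*

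*Proof.* Let $S$ be a set of $d$ indices. Choose a nonconstant affine function $h$, depending only on $(X_i)_{i\in S}$, that vanishes at these points and satisfies $|h|\le1$ on $\Omega$. Conditionally on these points, $h(X_i)$ has a density for each $i\notin S$. Hence $f_j(h(X))$ converges almost surely to the indicator vector $1_S$, and $1_S\in V_r$.

By addition, $V_m$ almost surely contains $1_S$ for every set $S$ of $d\lfloor m/r\rfloor$ indices. Choose the indices with the largest values of $\varepsilon_i$. Each of these values is $(1+o_p(1))\sqrt{2\log n}$, so

$$G\big(\sqrt{2\log n}\;1_S\big)=(d\lfloor m/r\rfloor+o_p(1))\log n.\qquad\square$$

## 4 Strong Overfitting with Non-polynomial Activations

We first treat activations of polynomial growth.

**Theorem 1.** *Suppose that $s$ is not a polynomial, and that $s(t)=o(|t|^k)$ as $|t|\to\infty$ for an integer $k\ge1$. Then*

$$\Lambda_n\ge\Big(d\Big\lfloor\frac m{k+1}\Big\rfloor-o_p(1)\Big)\log n.\tag{7}$$

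*Proof.* We may assume $m\ge k+1$. Write $\Delta_hs(t)=s(t+h)-s(t)$. There is an $h$ for which $g=\Delta_h^ks$ is not identically zero. This is Fréchet's characterization of polynomials, and the proof is short. If no such $h$ existed, $s(t)$ would be a fixed linear combination of $s(t+h),\dots,s(t+kh)$ for all $t,h$. Integration against a smooth compactly supported density in $h$ would show that $s$ is smooth, and then $s^{(k)}=0$.

The function $M(a)=\sup_{|t|\le a}|g(t)|$ is nondecreasing, eventually positive, and $o(a^k)$. Hence there are $a_j\to\infty$ with $M(2a_j)\le2^kM(a_j)$. Choose $|t_j|\le a_j$ with $|g(t_j)|\ge M(a_j)/2>0$, and define the $(k+1)$-unit profiles

$$f_j(u)=\frac{g(t_j+a_ju)}{g(t_j)}.\tag{8}$$

They satisfy $f_j(0)=1$ and $|f_j|\le2^{k+1}$ on $[-1,1]$. The numbers $|g(t_j)|$ are bounded away from zero. For a smooth $\psi$ with compact support in $(-1,1)$, we therefore have

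$$\int f_j\psi\,du=\frac1{g(t_j)}\int s(t_j+a_ju)\,\Delta^k_{-h/a_j}\psi(u)\,du=o(a_j^k)\,O(a_j^{-k})\longrightarrow0.\tag{9}$$

Apply Lemma 1 on $[-1,1]$. Its second alternative is stronger than eq.(7). Under the first, the limit of the subsequence is zero almost everywhere by eq.(9) and dominated convergence, so Lemma 2 applies. $\square$

*Remark.* Every bounded nonconstant activation is covered with $k=1$, and ReLU, softplus and $t/(1+e^{-t})$ are covered with $k=2$. Even for $\tanh$, eq.(7) strengthens Theorem 4 of [7], since the constant is explicit and the probability tends to one.

We call $s$ *fast-growing* if it is not $O(|t|^k)$ for any $k$. In this case the differences of $s$ need not have a dominant interior peak, and we use the boundary of $\Omega$ instead. We rescale at a weighted maximum, in the manner of Zalcman's lemma on normal families ([20]).

**Lemma 3.** *If $s$ is fast-growing and $p>0$, there are one-unit profiles $f_j$ and numbers $R_j\to\infty$ such that*

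$$f_j(0)=1,\qquad|f_j(u)|\le2(1+u/2)^{-p}\quad(-1\le u\le R_j).\tag{10}$$

*Proof.* Put $M(T)=\sup_{|t|\le T}|s(t)|$ and $W(T)=\sup_{|t|\le T}(T-|t|)^p|s(t)|$. For large $T$, choose $t_T\in(-T,T)$ with $(T-|t_T|)^p|s(t_T)|\ge W(T)/2>0$, and put $r_T=(T-|t_T|)/2$.

Suppose that $r_T\ge\delta T$ for some $\delta\in(0,1/2)$ and all large $T$. Then

$$(\delta T)^pM((1-\delta)T)\le W(T)\le2T^pM((1-2\delta)T).$$

Iterating this inequality bounds $M$ by a power of $T$, contrary to the assumption. Hence $r_T/T\to0$ along some sequence $T_j\to\infty$.

For $T=T_j$, define $R_j=|t_T|/r_T$ and

$$f_j(u)=s\big(t_T-\operatorname{sgn}(t_T)\,r_Tu\big)\big/s(t_T).$$

If $-1\le u\le R_j$, the argument $t$ in the numerator satisfies $T-|t|=r_T(2+u)$. The choice of $t_T$ now gives eq.(10). $\square$

**Theorem 2.** *Suppose that $s$ is fast-growing. On the cube,*

$$\Lambda_n\ge(dm-o_p(1))\log\log n.\tag{11}$$

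*If $\Omega$ is a Euclidean ball and $d\ge2$, then*

$$\Lambda_n\ge\Big(\frac{d-1}{d+1}\,m-o_p(1)\Big)\log n.\tag{12}$$

*Proof.* Let $m\ge1$, and take the profiles of Lemma 3 with $p=2d$.

*The cube.* Apply Lemma 1 successively on $[-1,R]$ for $R=1,2,\dots$. If its second alternative ever occurs, eq.(11) follows. Otherwise a diagonal subsequence converges almost everywhere on $[-1,\infty)$ to a function $f$. If $f=0$ almost everywhere on $[-1,1]$, Lemma 2 gives eq.(11).

In the remaining case, $g(u)=f(u-1)$ is not almost everywhere zero on $[0,2]$, and $|g(u)|\le C(1+u)^{-2d}$ for $u\ge0$. For each fixed $\lambda\in(0,\infty)^d$, the variable $\lambda^TX_i$ has a density. Hence $(g(\lambda^TX_i))_{i\le n}\in V_1$ almost surely.

Following Hartigan ([11]), we look for many nearly orthogonal vectors of this form. Put

$$Q=\log n,\qquad J=\Big\lfloor\frac{\log n}{2d\log Q}\Big\rfloor,$$

and let $\lambda$ range over $\{Q,Q^2,\dots,Q^J\}^d$. There are $N=J^d$ choices, so $\log N\sim d\log\log n$, and each choice satisfies $\prod_l\lambda_l\le\sqrt n$. The decay of $g$ and the substitution $y_l=\lambda_lx_l$ give

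$$|g(\lambda^Tx)|\le C\prod_{l=1}^d(1+\lambda_lx_l)^{-2},\qquad E[g(\lambda^TX_1)^2]\ge\frac c{\prod_l\lambda_l}.$$

Let $g_\lambda$ be $g(\lambda^Tx)$ normalized in $L^2(q)$. It follows that

$$g_\lambda^2\le C\sqrt n,\qquad|E[g_\lambda g_{\lambda'}]|\le C\prod_{l=1}^d\frac{\sqrt{\lambda_l\lambda'_l}}{\max(\lambda_l,\lambda'_l)}.\tag{13}$$

In each row of the matrix $(E[g_\lambda g_{\lambda'}])$, the absolute values of the off-diagonal entries sum to $O(Q^{-1/2})$. Let $\Gamma$ be the Gram matrix of the vectors $v_\lambda=g_\lambda(X)/\sqrt n\in V_1$. By eq.(13), each of its $N^2$ entries has variance at most $Cn^{-1/2}$. Thus $\|\Gamma-I\|_{\rm op}\to0$ in probability.

Fix $\eta\in(0,1)$, and condition on inputs with $\|\Gamma-I\|_{\rm op}\le\eta$. The vector $(\langle\varepsilon,v_\lambda\rangle)_\lambda$ has the law of $\sqrt{1-\eta}\,W+W'$. Here $W$ is standard normal in $\mathbb R^N$, and $W'$ is an independent centered Gaussian vector with variances at most $2\eta$.

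At the $m$ indices where $W$ is largest, $W'$ is $O_p(1)$. Consequently the $m$ largest values of $\langle\varepsilon,v_\lambda\rangle$ sum to at least $(m\sqrt{1-\eta}-o_p(1))\sqrt{2\log N}$. Let $v\in V_m$ be $\sqrt{2\log N}$ times the sum of the corresponding vectors. Then

$$G(v)\ge\big(2\sqrt{1-\eta}-(1+\eta)-o_p(1)\big)\,m\log N.$$

Since $\eta$ is arbitrary, eq.(11) follows.

*The ball.* If $X_i$ is a vertex of the convex hull of the sample, there is an affine function $h$ that vanishes at $X_i$ and is at least one at the other sample points. Consider $f_j(Ah(X))$, and let first $j$ and then $A$ tend to infinity. By eq.(10), the $i$-th coordinate vector belongs to $V_1$.

The ball contains at least $c\delta^{-(d-1)/2}$ disjoint caps of height $\delta$, each of probability at least $c\delta^{(d+1)/2}$. Take $\delta^{(d+1)/2}=(\log n)^2/n$. With probability tending to one, every cap contains a sample point, and hence a vertex. The number of vertices is then at least $n^{(d-1)/(d+1)-o(1)}$. The vertices are determined by the inputs alone. Choosing the $m$ vertices with the largest noise values, as in Lemma 2, gives eq.(12). $\square$

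Together, the two theorems answer the first question.

**Theorem 3.** *On the cube or a ball, $\Lambda_n=O_p(1)$ holds for every $H\ge K$ if and only if $s$ is a polynomial. If $s$ is not a polynomial, there is a number $m_0$, depending only on $s$, such that eq.(11) holds on the cube for every $m\ge m_0$.*

*Proof.* If $s$ is a polynomial of degree $D$, every $\varphi-\varphi_0$ is a polynomial of degree at most $D$. Conditionally on the inputs, $2\Lambda_n$ is then bounded by a chi-square variable with at most $\binom{D+d}d$ degrees of freedom.

Otherwise, either Theorem 1 applies and we take $m_0=k+1$, or Theorem 2 applies and we take $m_0=1$. A one-dimensional ball is an affine image of $[0,1]$, so this case is included. $\square$

## 5 Minimal Overfitting of Exponential Networks

The lower bound of Theorem 3 is attained, which answers the second question.

**Theorem 4.** *Let $s(t)=e^t$, and let $\Omega$ be the cube. For every true function and every $m\ge0$,*

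$$\frac{\Lambda_n}{\log\log n}\longrightarrow dm\quad\text{in probability}.\tag{14}$$

Put $r=H+K+1$. Each $\varphi-\varphi_0$ belongs to the class $\mathcal E_r$ of sums $f(x)=\sum_{j=1}^rb_je^{a_j^Tx}$. A single exponential is concentrated near a box at a corner of the cube, and the sample resolves about $(\log n)^d$ such boxes. The difficulty is that the coefficients are unrestricted, so the terms can cancel. Three lemmas show that cancellation cannot move $f$ away from the boxes of its terms.

The first lemma uses recurrences, as do Turán's power sum method and the estimates for sparse Fourier sums in [4]. The second is a multivariate sample version of the pointwise Nikolskii inequality for exponential sums ([3], [6]).

**Lemma 4.** *Let $f\in\mathcal E_r$ have the exponents $a_1,\dots,a_r$. For all $x,h,z_1,\dots,z_r\in\mathbb R^d$,*

$$|f(x)|\le r\max_{\nu\in\mathbb Z,\ 0<|\nu|\le r}|f(x+\nu h)|,\tag{15}$$

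$$|f(x)|\le\sum_{\emptyset\ne S\subset\{1,\dots,r\}}|f(x_S)|\prod_{j\in S}e^{a_j^T(x-z_j)/r},\qquad x_S=x+\frac1r\sum_{j\in S}(z_j-x).\tag{16}$$

*Proof.* Write $T_hf(x)=f(x+h)$. For any $h_1,\dots,h_r$,

$$\prod_{j=1}^r\big(I-e^{-a_j^Th_j}T_{h_j}\big)f=0,\tag{17}$$

because the factors commute and the $j$-th factor annihilates the $j$-th term. Expanding with $h_j=(z_j-x)/r$ gives eq.(16).

Taking every $h_j=h$ gives a relation $\sum_{\nu=0}^r\gamma_\nu f(y+\nu h)=0$ for all $y$, with $\gamma_0=1$. Choose $\nu_0$ maximizing $|\gamma_\nu|$, put $y=x-\nu_0h$, and divide by $\gamma_{\nu_0}$. This gives eq.(15). $\square$

A *corner box* is a product of $d$ intervals, each of the form $[0,2^{-\nu}]$ or $[1-2^{-\nu},1]$ with an integer $\nu\ge0$ that may depend on the coordinate. Put $\kappa_n=(\log\log n)^2$. Let $\mathcal B$ be the family of corner boxes of volume at least $(2r)^{-d}\kappa_n/n$, so that $\#\mathcal B\le C(\log n)^d$. Define

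$$u(x)=\prod_{l=1}^d\min(x_l,1-x_l).$$

**Lemma 5.** *With probability tending to one, each $B\in\mathcal B$ contains at most $Cn\operatorname{vol}(B)$ sample points, and*

$$f(x)^2\le\frac{C\,\|f(X)\|^2}{n\,u(x)}\tag{18}$$

*for all $f\in\mathcal E_r$ and all $x\in\Omega$ with $u(x)\ge(2r)^{-d}\kappa_n/n$.*

*Proof.* Put $c_0=(2r)^{-d-1}$ and fix $B\in\mathcal B$. Apply the Chernoff bound, and then fact 2 of Section 2 to the points falling in $B$. Outside an event of probability $Ce^{-c\kappa_n}$, the following two statements hold.

- The number of sample points in $B$ lies between $\frac12q_-n\operatorname{vol}(B)$ and $2q_+n\operatorname{vol}(B)$.
- Every set $B\cap\{|f|\ge t\}$ with $f\in\mathcal E_r$ and volume at least $c_0\operatorname{vol}(B)$ contains at least $cn\operatorname{vol}(B)$ sample points.

Since $(\log n)^de^{-c\kappa_n}\to0$, they hold for all $B\in\mathcal B$ with probability tending to one.

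Given $x$, let $P=\Omega\cap(2x-\Omega)$. This is a box centered at $x$, of volume $2^du(x)$. It is contained in some $B\in\mathcal B$ with $\operatorname{vol}(B)\le2^d\operatorname{vol}(P)$. Put $E=\{z\in P\mid|f(z)|\ge|f(x)|/r\}$. By eq.(15),

$$\frac{P-x}r\subset\bigcup_{0<|\nu|\le r}\frac{E-x}\nu.$$

Hence $\operatorname{vol}(E)\ge\operatorname{vol}(P)/(2r^{d+1})\ge c_0\operatorname{vol}(B)$. At least $cn\,u(x)$ sample points therefore satisfy $|f(X_i)|\ge|f(x)|/r$, which gives eq.(18). $\square$

We now attach a box $B(a)\in\mathcal B$ to each exponent $a\in\mathbb R^d$. Let $\tau=\tau(a)$ be the smallest number $\tau\ge1$ for which the lengths

$$\omega_l=\min(1,\tau/|a_l|)\qquad(\omega_l=1\text{ if }a_l=0)$$

satisfy $\prod_l\omega_l\ge\kappa_n/n$. Let $\beta_l$ be the power of two with $\omega_l\le\beta_l<2\omega_l$. The $l$-th side of $B(a)$ has length $\beta_l$ and contains the endpoint of $[0,1]$ that maximizes $t\mapsto a_lt$. If $a_l=0$, we use the endpoint $0$.

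Call a box *small* if its volume is at most $2^d\kappa_n/n$. If $\tau(a)>1$, then $\prod_l\omega_l=\kappa_n/n$, so $B(a)$ is small. A sum with exponents $a_1,\dots,a_r$ is said to have the *type* $(B(a_1),\dots,B(a_r))$.

**Lemma 6.** *On the event of Lemma 5, for each type there is a vector $F\in\mathbb R^n$ with $\|F\|^2\le C\kappa_n$ such that every $f\in\mathcal E_r$ of this type satisfies*

$$|f(X_i)|\le F_i\,\|f(X)\|\qquad(1\le i\le n).$$

*Proof.* For a corner box $B$ with side lengths $\beta_l$, define

$$\rho_B(x)=\max_{l:\,\beta_l<1}\ y_l/\beta_l,$$

where $y_l$ is the distance from $x_l$ to the endpoint of $[0,1]$ contained in the $l$-th side. An empty maximum is zero. For $B\in\mathcal B$ and $t\ge1$, the set $\{x\in\Omega\mid\rho_B(x)\le t\}$ lies in a member of $\mathcal B$ of volume at most $(2t)^d\operatorname{vol}(B)$. Thus

$$\#\{i\mid\rho_B(X_i)\le t\}\le Ct^dn\operatorname{vol}(B).\tag{19}$$

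For an exponent $a$, measure $y_l$ from the endpoints used to define $B(a)$, and put

$$D(x)=\max_{z\in\Omega}a^Tz-a^Tx=\sum_l|a_l|\,y_l.$$

If $\beta_l<1$, then $|a_l|=\tau/\omega_l\ge\tau/\beta_l$. Hence $D(x)\ge\tau\rho_{B(a)}(x)$. Let $z(a)\in\Omega$ be the point with $y_l=\omega_l/2$ for all $l$. Then $D(z(a))\le d\tau$ and $u(z(a))=2^{-d}\prod_l\omega_l$. In particular,

$$a^T(x-z(a))=D(z(a))-D(x)\le\tau(a)\,\big(d-\rho_{B(a)}(x)\big).\tag{20}$$

Now fix a type $(B_1,\dots,B_r)$, and write $\rho_j=\rho_{B_j}$. Call $x$ *exceptional* if $\rho_j(x)\le d$ for some small $B_j$. By eq.(19), at most $C\kappa_n$ sample points are exceptional. At these points we take $F_i=1$.

Let $x\in\Omega$ be nonexceptional, let $f$ have the given type, and use eq.(16) with $z_j=z(a_j)$. For each $j$, either $\tau(a_j)=1$ or $\rho_j(x)>d$. In both cases eq.(20) gives

$$e^{a_j^T(x-z_j)/r}\le e^{(d-\rho_j(x))/r}\le e^{d/r}.$$

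The point $x_S$ is a convex combination of $x$ and the points $z_j$ $(j\in S)$, in which each $z_j$ has weight $1/r$. Since $\min(t,1-t)$ is concave and nonnegative on $[0,1]$, we have $u(x_S)\ge r^{-d}u(z_j)$ for every $j\in S$. This lower bound is at least $(2r)^{-d}\kappa_n/n$, so eq.(18) applies at $x_S$. It is also at least $(4r)^{-d}\operatorname{vol}(B_j)$.

In each term of eq.(16), keep one index $j\in S$ and bound the other exponential factors by $e^{d/r}$. We obtain

$$|f(x)|\le C\,\|f(X)\|\sum_{j=1}^r\frac{e^{-\rho_j(x)/r}}{\sqrt{n\operatorname{vol}(B_j)}}.\tag{21}$$

At a nonexceptional sample point, let $F_i$ be the coefficient of $\|f(X)\|$ in eq.(21). It depends on $f$ only through the type. Finally, eq.(19) gives

$$\sum_{i=1}^ne^{-2\rho_j(X_i)/r}\le Cn\operatorname{vol}(B_j)\sum_{t=1}^\infty t^de^{-2(t-1)/r}\le Cn\operatorname{vol}(B_j).$$

The nonexceptional points thus contribute at most $C$ to $\|F\|^2$. $\square$

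*Proof of Theorem 4.* The lower bound is eq.(11). For the upper bound, condition on inputs in the event of Lemma 5. For a type $\mathbf B$, let $Z_{\mathbf B}$ be the supremum of $|\langle\varepsilon,f(X)\rangle|$ over sums of this type with $\|f(X)\|=1$, or zero if there are none. By Lemma 6, eq.(5) and a union bound, any deterministic collection of $N$ types satisfies

$$\max_{\mathbf B}Z_{\mathbf B}\le\sqrt{2\log N}+O_p\big(\sqrt{\log\kappa_n}\big).\tag{22}$$

Only the functions $f=\varphi-\varphi_0$ with $G(f(X))>0$ matter. Such an $f$, of type $\mathbf B$, satisfies

$$\|f(X)\|\le2Z_{\mathbf B},\qquad G(f(X))\le\tfrac12Z_{\mathbf B}^2.\tag{23}$$

We first apply eq.(22) to all $(\#\mathcal B)^r$ types. This gives $\|f(X)\|=O_p(\sqrt{\log\log n})$ uniformly over these $f$. By eq.(18), again uniformly,

$$\sup_{x\in[1/4,3/4]^d}|f(x)|=o_p(1).\tag{24}$$

Next we show that $K$ units of $\varphi$ have bounded exponents. Since $K$ is minimal, $\varphi_0=b_0^0+\sum_{j=1}^Kb_j^0\exp((a_j^0)^Tx)$ with $b_1^0,\dots,b_K^0\ne0$ and with $0,a_1^0,\dots,a_K^0$ distinct. Choose $\delta>0$ so that these points are at mutual distance at least $2\delta$.

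Suppose that every exponent of $\varphi$ is at distance at least $\delta$ from some $a^0\in\{a_1^0,\dots,a_K^0\}$. Then each of the other $r-1$ exponents $a$ of $f$ satisfies $\|a-a^0\|\ge\delta$. For each of them, apply to $f$ the operator

$$I-e^{-a^Th}T_h,\qquad h=\frac{a-a^0}{4r\|a-a^0\|}.$$

Only the term with exponent $a^0$ survives, and it is multiplied by at least $(1-e^{-\delta/(4r)})^r$. The coefficients of the operators satisfy $e^{-a^Th}\le e^{\|a^0\|}$. Evaluating the result at the center of the cube uses only values of $f$ on $[1/4,3/4]^d$. Hence the supremum in eq.(24) is at least a positive constant.

With probability tending to one, this is impossible for all the functions under consideration. Each true exponent is then at distance less than $\delta$ from an exponent of $\varphi$, and these belong to $K$ different units. Counting the true exponents and the constant term, at least $2K+1$ of the $r$ exponents of $f$ are bounded by a constant.

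Bounded exponents give boxes whose sides are bounded below, so only a bounded number of boxes arise from them. There remain $r-(2K+1)=m$ exponents. The type of $f$ therefore lies in a deterministic collection of at most $C(\#\mathcal B)^m\le C(\log n)^{dm}$ types. Since $\log\kappa_n=o(\log\log n)$, eqs.(22) and (23) give $\Lambda_n\le(dm+o_p(1))\log\log n$. $\square$

## 6 Number of Redundant Units Needed for Divergence

Divergence cannot be avoided, but it can be postponed to any prescribed width. The following example shows that the threshold $k+1$ in Theorem 1 is sharp, and that no single $m_0$ works for all activations in Theorem 3.

**Theorem 5.** *Let $\Omega$ be the cube, and let $s(t)=|t|^p$ with $k-1<p<k$ for an integer $k\ge1$.*

*(i) If $H+K\le k$, then $\Lambda_n=O_p(1)$. For a constant true function, $\Lambda_n$ is thus $O_p(1)$ when $H\le k$, while it has the exact order $\log n$ when $H\ge k+1$.*

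*(ii) If $d=1$ and $p>k-\frac12$, the set $\{f\in\mathcal N_{k+1}\mid\|f\|_{L^2(q)}=1\}$ is relatively compact in $L^2(q)$.*

*Proof.* Let $d=1$ at first. We treat two cases together: $r=k$ with $\mathbb B=C[0,1]$, and $r=k+1$ with $\mathbb B=L^2[0,1]$ under the assumption of (ii). In both cases, the map $c\mapsto|\cdot-c|^p$ is $r-1$ times continuously differentiable into $\mathbb B$. In the second case this holds because $s^{(k)}$ is locally square integrable. We show that the elements of $\mathcal N_r$ of unit $L^2$ norm form a relatively compact set in $\mathbb B$.

Each element lies in the span of $1,|x-c_1|^p,\dots,|x-c_r|^p$ for some distinct nodes $c_j$. Given a sequence of elements, pass to a subsequence along which every node converges in $\mathbb R\cup\{\infty\}$. We change the basis in each group of nodes with a common limit.

If $\nu$ nodes tend to a finite point $c$, take divided differences of orders $0,\dots,\nu-1$ in the node. They converge in $\mathbb B$ to nonzero multiples of $s^{(i)}(x-c)$ for $0\le i<\nu$.

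If $\nu\ge0$ nodes tend to infinity, their functions are multiples of $(1-wx)^p$ with $w=1/c_j\to0$, and the constant function corresponds to $w=0$. Divided differences in $w$ converge to multiples of $1,x,\dots,x^\nu$. These multiples are nonzero because $p$ is not an integer.

The $r+1$ limits are linearly independent. To see this, continue a vanishing combination analytically from a subinterval containing no limit node to the upper half-plane. At a finite limit node $c$, a nontrivial combination of the powers $(z-c)^{p-i}$ has a noninteger order, while all other terms extend holomorphically across $c$. The coefficients of these powers must therefore vanish, and then so must the polynomial part. It follows that our sequence has bounded coefficients in the new bases, so a subsequence converges in $\mathbb B$. Since $q$ is bounded above and below, this proves (ii).

In the first case, compactness gives $\sup f^2\le C\int f^2$ for $f\in\mathcal N_k$. Applying this inequality in each coordinate extends it to the cube in any dimension. Hence $\{f\in\mathcal N_k\mid\|f\|_{L^2(q)}=1\}$ is a uniformly bounded VC-subgraph class, and $\|f(X)\|^2/n\to1$ in probability uniformly over it.

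With probability tending to one, eq.(5) then applies to the vectors $f(X)/\|f(X)\|$ with $F_i=C/\sqrt n$. Since $\varphi-\varphi_0\in\mathcal N_k$ when $H+K\le k$, we get $\Lambda_n=O_p(1)$. The last assertion of (i) follows from Theorem 1 and the upper bound at the end of Section 2. $\square$

*Remark.* For $\varphi_0=0$, the basis of the tangent cone in the sense of [7] consists of the scores $yf(x)$, with $f\in\mathcal N_H$ and $\|f\|_{L^2(q)}=1$. Theorem 1 of [7] deduces divergence from a sequence of such scores that tends to zero in probability. In case (ii) with $H=k+1$, compactness excludes such a sequence, and yet $\Lambda_n$ has the order $\log n$. That sufficient condition is therefore not necessary, even for three-layer networks with a continuous activation. Here $s^{(k)}$ has a square integrable singularity, which preserves compactness in $L^2$ but can still be placed on a data point.

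## 7 Discussion

Among continuous activations, polynomials are the only exceptions both to universal approximation ([13]) and to strong overfitting. For a universal network of arbitrary width, a restriction or penalty on the weights, such as the one proposed in [7], cannot be replaced by a better choice of activation.

The choice does affect the rate. On the cube, every non-polynomial activation of polynomial growth reaches at least the order $\log n$ with enough redundant units. Exponential units can concentrate only around corner boxes, and they contribute the smallest possible amount, $d\log\log n$ each. This advantage depends on the input region. On a ball of dimension at least two, Theorems 1 and 2 force at least the order $\log n$ for every non-polynomial activation at a sufficient width.

We have used Gaussian noise throughout, and we have not proved matching constants for eqs.(7) and (12). For binary outputs, fitting one observation typically gains only a bounded amount of likelihood, so Lemma 2 would need a replacement. The results also concern the global maximum of the likelihood at a fixed width. Whether the exponential has a corresponding advantage in generalization error remains open.
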